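\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ov}{\overline{v}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the chain rule for graphical derivatives of
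normal cone maps to conic constraint sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma=g^{-1}(K)$, with $g$ of class $C^2$ and $K$ closed, convex and
$C^2$-cone reducible. Liu, Sun and Pan expressed the graphical derivative of
$\N_\Gamma$ through that of $\N_K$ when the multiplier map is isolated calm
and two metric subregularity conditions hold. We give a short proof of their
theorem that needs neither subregularity condition. One inclusion comes from a
direct estimate for the multipliers. The other is deduced from the first by
projecting onto $\Gamma$ and using the monotonicity of $\N_K$. The only result
quoted in the proof is the first-order multiplier rule. The same projection
argument also gives a short proof of the formula of Gfrerer and Mordukhovich
for nonunique multipliers.
\end{abstract}

%------------------------------------------------------------------
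\section{Introduction}\label{sec1}

Whether the solutions of a generalized equation $0\in F(p,x)+\N_\Gamma(x)$ are
isolated calm in the parameter $p$ can be tested with graphical derivatives
\cite{DR09}. Applying the test requires the graphical derivative of the normal
cone map $\N_\Gamma$, written in terms of the constraints that define $\Gamma$.

\medskip

Throughout, $\X$ and $\Y$ are Euclidean spaces, $g\!:\X\to\Y$ is of class $C^2$,
$K\subseteq\Y$ is closed, convex and $C^2$-cone reducible, and
$\Gamma:=g^{-1}(K)$. For $\ox\in\Gamma$, the multiplier map is
\[
  \M_{\ox}(v):=\{\lambda\in\N_K(g(\ox))\ |\ \nabla g(\ox)\lambda=v\}.
\]
Given $\ol\in\M_{\ox}(\ov)$, the chain rule in question reads
\begin{equation}\label{chain}
  D\N_\Gamma(\ox|\ov)(d)=\nabla^2\ip{\ol}{g}(\ox)d
  +\nabla g(\ox)D\N_K(g(\ox)|\ol)(g'(\ox)d)\qquad\forall d\in\X.
\end{equation}
Early formulas for nonpolyhedral $K$, such as that of \cite{MOR15}, assumed
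$\ox$ to be nondegenerate. Liu, Sun and Pan \cite[Theorem 3.1]{LSP} proved the
inclusion $\subseteq$ in \eqref{chain} when $\mathcal{G}(x):=g(x)-K$ is
metrically subregular at $\ox$ for $0$ and $\M_{\ox}$ is isolated calm at $\ov$
for $\ol$. They obtained equality when, in addition, the map
\begin{equation}\label{Phi}
  \Phi(x,\lambda,v):=\big(\nabla g(x)\lambda-v,\ g(x)-\Pi_K(g(x)+\lambda)\big)
\end{equation}
is metrically subregular at $(\ox,\ol,\ov)$ for $0$. Their proof of $\supseteq$
uses the second-order regularity of $K$ and the directional differentiability
of $\Pi_K$.

\medskip

The hypothesis on $\Phi$ is known to be superfluous. As noted in
\cite[Remark 3.2(b)]{LSP}, it can be removed by a theorem of Gfrerer and
Mordukhovich \cite[Theorem 3.3]{GM19}. That theorem realizes a prescribed
tangent vector by constructing a second-order feasible arc from approximate
solutions of a conic linear program, by way of duality. A second route is that
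of Mohammadi, Mordukhovich and Sarabi \cite{MMS21}, through parabolic
regularity and the twice epi-differentiability of the indicator of $\Gamma$.
Both papers work in greater generality than \eqref{chain}. There are also
abstract chain rules, due to Benko \cite{Benko} and Benko and Mehlitz
\cite{BM}, in which a calmness-type property is assumed for each of the two
inclusions.

\medskip

We prove \eqref{chain} from the isolated calmness of $\M_{\ox}$ alone, with
none of these tools. The point is that the tangent vector need not be
constructed. Suppose $w$ lies in the right-hand side of \eqref{chain}, and let
$\rho$ be large. Projecting onto $\Gamma$ produces \emph{some} tangent vector
$(d',w')$ to $\gph\N_\Gamma$ with $w'+\rho d'=w+\rho d$. The inclusion
$\subseteq$ describes $w'$, and the monotonicity of $\N_K$ then forces
$(d',w')=(d,w)$. The proof is contained in Sections \ref{sec2} and \ref{sec3}.
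Section \ref{sec4}, which is not needed for it, applies the same idea to
recover the nonparametric formula of \cite{GM19}.

\medskip

Several ingredients are borrowed. Our proof of $\subseteq$ condenses that of
\cite{LSP}: the plan of bounding the difference quotients of the multipliers,
and the comparison of normals at nearby points through the reduction map, are
both theirs. Lemma \ref{mult} does this in one estimate, valid for multipliers
of any size; for a related error bound see \cite[Theorem 4.1]{MS19}. A nearest
point problem also occurs in the proof of \cite[Theorem 3.3]{GM19}, after the
arc has been built. The principle that a monotone map $S$ with $S+\rho I$ onto
has no proper monotone extension is the easy half of Minty's theorem
\cite{Minty}, and the link between resolvents and derivatives of monotone maps
is well known; see, e.g., \cite{Wachsmuth}. What is new here, as far as we
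know, is the use of this principle to obtain $\supseteq$ in \eqref{chain}
from $\subseteq$.

\medskip

We write $h'(z)$ for the derivative of a map $h$, $\nabla h(z)$ for its adjoint,
$C^\circ$ for the negative polar of a cone $C$, and $\Pi_K$ for the projection
onto $K$. A pair $(\ox,\ov)\in\gph\N_\Gamma$ is fixed, and
\[
  \oy:=g(\ox),\qquad A:=g'(\ox),\qquad H:=\nabla^2\ip{\ol}{g}(\ox),
\]
the last whenever a multiplier $\ol\in\M_{\ox}(\ov)$ has been chosen.

%------------------------------------------------------------------
\section{Preliminaries}\label{sec2}

The contingent cone $\T_\Omega(z)$ to a set $\Omega$ at $z\in\Omega$ consists of
the vectors $d$ such that $z+t_kd_k\in\Omega$ for some $t_k\downarrow0$ and
$d_k\to d$. The regular normal cone is
$\widehat\N_\Omega(z):=\T_\Omega(z)^\circ$, and the limiting normal cone
$\N_\Omega(z)$ is the outer limit of $\widehat\N_\Omega(z')$ as $z'\to z$ in
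$\Omega$. Both are empty off $\Omega$. The graphical derivative $DS(z|s)$ of a
multifunction $S$ is the multifunction with graph $\T_{\gph S}(z,s)$.
Since $K$ is convex, $\lambda\in\N_K(y)$ means that $y\in K$ and
$\ip{\lambda}{y'-y}\le0$ for all $y'\in K$. Adding two such inequalities gives
\begin{equation}\label{mono}
  \ip{\lambda-\lambda'}{y-y'}\ge0
  \qquad\forall\,(y,\lambda),(y',\lambda')\in\gph\N_K.
\end{equation}
We shall use the classical multiplier rule in the following form.

\begin{lemma}\label{rule}{\rm(\cite[Theorem 6.14]{RW98})}
Let $\Omega$ be closed and convex, and let $h$ be $C^1$ near $z$ with
$h(z)\in\Omega$. If $\N_\Omega(h(z))\cap{\rm Ker}\,\nabla h(z)=\{0\}$, then
\[
  \widehat\N_{h^{-1}(\Omega)}(z)=\N_{h^{-1}(\Omega)}(z)=\nabla h(z)\N_\Omega(h(z)).
\]
\end{lemma}

\subsection{Normals to a $C^2$-cone reducible set}

\begin{definition}{\rm(\cite[Definition 3.135]{BS00})}
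The set $K$ is $C^2$-cone reducible at $\oy$ if it coincides near $\oy$ with
$\Xi^{-1}(\D)$, where $\D$ is a pointed closed convex cone in a Euclidean
space and $\Xi$ is a $C^2$ map near $\oy$ with $\Xi(\oy)=0$ and $\Xi'(\oy)$ onto.
\end{definition}

Fix such $\Xi$ and $\D$. As $\nabla\Xi(\oy)$ is injective, there is $\beta>0$
such that, for all $y\in K$ near $\oy$,
\begin{equation}\label{reduce}
  \|u\|\le\beta\|\nabla\Xi(y)u\|\ \ \forall u,\qquad
  \N_K(y)=\big\{\nabla\Xi(y)u\ |\ u\in\D^\circ,\ \ip{u}{\Xi(y)}=0\big\},
\end{equation}
where the equality is Lemma \ref{rule}. In particular,
$\N_K(\oy)=\nabla\Xi(\oy)\D^\circ$.

\subsection{An estimate for the multipliers}

The map $\M_{\ox}$ is \emph{isolated calm} at $\ov$ for $\ol\in\M_{\ox}(\ov)$ if
there is $\kappa\ge0$ such that $\|\zeta-\ol\|\le\kappa\|v-\ov\|$ for all
$(v,\zeta)\in\gph\M_{\ox}$ near $(\ov,\ol)$. In other words,
\begin{equation}\label{icalm}
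  \|\zeta-\ol\|\le\kappa\|A^*(\zeta-\ol)\|
\end{equation}
for all $\zeta\in\N_K(\oy)$ near $\ol$. Both sides are positively homogeneous
in $\zeta-\ol$ and $\N_K(\oy)$ is convex, so \eqref{icalm} then holds for
\emph{every} $\zeta\in\N_K(\oy)$.

\begin{lemma}\label{mult}
Let $\M_{\ox}$ be isolated calm at $\ov$ for $\ol$. Then there is $c>0$ such
that, for all $x\in\Gamma$ near $\ox$,
\begin{gather}
  \|\lambda-\ol\|\le c\big(\|x-\ox\|+\|\nabla g(x)\lambda-\ov\|\big)
  \qquad\forall\lambda\in\N_K(g(x)),\label{estimate}\\
  \widehat\N_\Gamma(x)=\N_\Gamma(x)=\nabla g(x)\N_K(g(x)).\label{normals}
\end{gather}
\end{lemma}
\begin{proof}
Let $r:=\|x-\ox\|$ be small and $\lambda\in\N_K(g(x))$. By \eqref{reduce},
$\lambda=\nabla\Xi(g(x))u$ with $u\in\D^\circ$ and $\|u\|\le\beta\|\lambda\|$,
and $\zeta:=\nabla\Xi(\oy)u$ lies in $\N_K(\oy)$. Since $\nabla\Xi\circ g$ and
$\nabla g$ are Lipschitz near $\ox$, we have $\zeta=\lambda+O(r\|\lambda\|)$ and
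$A^*\zeta=\nabla g(x)\lambda+O(r\|\lambda\|)$. Hence \eqref{icalm} gives
\[
  \|\lambda-\ol\|\le\kappa\|\nabla g(x)\lambda-\ov\|+Lr\|\lambda\|,
\]
with $L$ independent of $x$ and $\lambda$. As
$\|\lambda\|\le\|\ol\|+\|\lambda-\ol\|$, this yields \eqref{estimate} once
$Lr\le\frac12$. If $\nabla g(x)\lambda=0$, then \eqref{estimate} bounds the
whole ray $\mathbb{R}_+\lambda$, so $\lambda=0$. Thus Lemma \ref{rule} gives
\eqref{normals}.
\end{proof}

%------------------------------------------------------------------
\section{Graphical derivative of the mapping $\N_\Gamma$}\label{sec3}

\subsection{Upper estimate}

We state the upper estimate along a given sequence $t_k$, because it will be
used a second time in that form.

\begin{proposition}\label{upper}
Let $\M_{\ox}$ be isolated calm at $\ov$ for $\ol$. Let $t_k\downarrow0$ and
$(d_k,w_k)\to(d,w)$ satisfy $\ov+t_kw_k\in\N_\Gamma(\ox+t_kd_k)$. Then
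$w=Hd+A^*\mu$ for some $\mu\in\Y$ such that, along a subsequence,
\begin{equation}\label{tangentK}
  (\oy,\ol)+t_k(Ad,\mu)+o(t_k)\in\gph\N_K.
\end{equation}
In particular, $\mu\in D\N_K(\oy|\ol)(Ad)$.
\end{proposition}
\begin{proof}
Put $x_k:=\ox+t_kd_k$. For large $k$, \eqref{normals} gives
$\lambda_k\in\N_K(g(x_k))$ with $\nabla g(x_k)\lambda_k=\ov+t_kw_k$. By
\eqref{estimate} the quotients $\mu_k:=(\lambda_k-\ol)/t_k$ are bounded, so
$\mu_k\to\mu$ along a subsequence. The points $(g(x_k),\lambda_k)$ then have
the form \eqref{tangentK}, and
\[
  w_k=\frac{\nabla g(x_k)-\nabla g(\ox)}{t_k}\,\ol+\nabla g(x_k)\mu_k
  \longrightarrow Hd+A^*\mu.
\]
Hence $w=Hd+A^*\mu$.
\end{proof}

\subsection{Exact characterization}

Nearest points in $\Gamma$ supply enough elements of $\gph\N_\Gamma$ for the
converse.

\begin{lemma}\label{project}
Suppose that $\M_{\ox}(\ov)\ne\emptyset$, and let $\rho>0$ be sufficiently
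large. Then for every $p\in\X$ and $t>0$ there is $d\in\X$ with
\[
  \|d\|\le\|p\|\qquad\text{and}\qquad \ov+t(p-\rho d)\in\widehat\N_\Gamma(\ox+td).
\]
\end{lemma}
\begin{proof}
Take $\ol\in\M_{\ox}(\ov)$. There is $m\ge0$ such that
$\ip{\ov}{x-\ox}\le m\|x-\ox\|^2$ for all $x\in\Gamma$. For $\|x-\ox\|\le1$ this
is Taylor's formula applied to $\ip{\ol}{g(x)-\oy}\le0$, and for $\|x-\ox\|\ge1$
it is the Cauchy--Schwarz inequality. Let $\rho\ge2m+2$, and let $x=\ox+td$
minimize
\[
  \frac\rho2\|x-\ox\|^2-\ip{\ov+tp}{x-\ox}
\]
over the closed set $\Gamma$. The minimum is at most $0$, the value at $\ox$,
and at least $t^2(\|d\|^2-\ip{p}{d})$. Hence $\|d\|\le\|p\|$. The negative
gradient at a minimizer is a regular normal, and here it equals
$\ov+t(p-\rho d)$.
\end{proof}

We can now prove \eqref{chain}. The following statement contains both
assertions of \cite[Theorem 3.1]{LSP}.

\begin{theorem}\label{main}
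Let $(\ox,\ov)\in\gph\N_\Gamma$, and let $\M_{\ox}$ be isolated calm at $\ov$
for some $\ol\in\M_{\ox}(\ov)$. Then
\[
  \T_{\gph\N_\Gamma}(\ox,\ov)=\Big\{(d,w)\ |\
  w\in\nabla^2\ip{\ol}{g}(\ox)d+\nabla g(\ox)D\N_K(g(\ox)|\ol)(g'(\ox)d)\Big\}.
\]
\end{theorem}
\begin{proof}
The inclusion $\subseteq$ is Proposition \ref{upper}. Conversely, let
$w=Hd+A^*\mu$ with $\mu\in D\N_K(\oy|\ol)(Ad)$. By definition, there are
$t_k\downarrow0$ and points
\begin{equation}\label{given}
  (y_k,\eta_k)=(\oy,\ol)+t_k(Ad,\mu)+o(t_k)\in\gph\N_K.
\end{equation}
Fix $\rho>\|H\|$ large enough for Lemma \ref{project}, and apply that lemma
with $p:=w+\rho d$ and $t:=t_k$. The resulting vectors $d_k$ are bounded, so we
may assume that $d_k\to d'$. With $w':=p-\rho d'$ we get
\begin{equation}\label{some}
  (d',w')\in\T_{\gph\N_\Gamma}(\ox,\ov)\qquad\text{and}\qquad w-w'=-\rho(d-d').
\end{equation}
By Proposition \ref{upper}, applied to $t_k$ and $(d_k,p-\rho d_k)$, we have
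$w'=Hd'+A^*\mu'$ and, along a subsequence,
\[
  (\oy,\ol)+t_k(Ad',\mu')+o(t_k)\in\gph\N_K.
\]
These points and those in \eqref{given} involve the same $t_k$. Inserting them
in \eqref{mono}, dividing by $t_k^2$ and passing to the limit gives
$\ip{\mu-\mu'}{A(d-d')}\ge0$. Therefore
\[
  -\rho\|d-d'\|^2=\ip{w-w'}{d-d'}\ge\ip{H(d-d')}{d-d'}\ge-\|H\|\,\|d-d'\|^2.
\]
As $\rho>\|H\|$, this forces $d=d'$. By \eqref{some}, $w=w'$ and
$(d,w)\in\T_{\gph\N_\Gamma}(\ox,\ov)$.
\end{proof}

\begin{remark}
{\bf(a)} By \eqref{normals}, the theorem holds equally with
$\widehat\N_\Gamma$ in place of $\N_\Gamma$. Reducibility was used only at
$\oy$, and only to prove \eqref{estimate}.

\medskip\noindent
{\bf(b)} If the map $\Phi$ in \eqref{Phi} is assumed to be metrically
subregular, as in \cite{LSP}, even Lemma \ref{project} can be skipped in favor
of the usual argument for tangents to a preimage. Indeed, the points in
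\eqref{given} satisfy $y_k=\Pi_K(y_k+\eta_k)$, and $\Pi_K$ is nonexpansive, so
$\Phi(\ox+t_kd,\eta_k,\ov+t_kw)=o(t_k)$. Subregularity provides a zero
$(x_k,\lambda_k,v_k)$ of $\Phi$ within $o(t_k)$ of
$(\ox+t_kd,\eta_k,\ov+t_kw)$. Then $v_k\in\N_\Gamma(x_k)$ by \eqref{normals},
so $(d,w)$ is tangent. No derivative of $\Pi_K$ is involved.
\end{remark}

%------------------------------------------------------------------
\section{Application to nonunique multipliers}\label{sec4}

The projection argument does not depend on the uniqueness of the multiplier.
To show this we reprove the nonparametric formula of Gfrerer and Mordukhovich
\cite{GM19}, written in the reduction data. Its only hypothesis is the metric
subregularity of $\mathcal{G}$, that is,
\begin{equation}\label{mscq}
  {\rm dist}(x,\Gamma)\le\gamma\,{\rm dist}(g(x),K)
  \quad\text{for some $\gamma\ge0$ and all $x$ near $\ox$}.
\end{equation}
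The multiplier rule under \eqref{mscq} is as follows \cite[Theorem 3]{GY17}:
for $x\in\Gamma$ near $\ox$, each $v\in\N_\Gamma(x)$ equals
$\nabla g(x)\lambda$ for some $\lambda\in\N_K(g(x))$ with
$\|\lambda\|\le\gamma\|v\|$. Put $G:=\Xi\circ g$. By \eqref{reduce}, there is
then $R>0$ such that every $(x,v)\in\gph\N_\Gamma$ near $(\ox,\ov)$ admits a
vector $u$ with
\begin{equation}\label{kkt}
  v=\nabla G(x)u,\quad G(x)\in\D,\quad u\in\D^\circ,\quad
  \ip{u}{G(x)}=0,\quad\|u\|\le R.
\end{equation}
Write $B:=G'(\ox)$ and $H_u:=\nabla^2\ip{u}{G}(\ox)$, and define
\begin{gather*}
  \CC:=\{d\in\X\ |\ Bd\in\D,\ \ip{\ov}{d}=0\},\qquad
  \Lambda:=\{u\in\D^\circ\ |\ B^*u=\ov\},\\
  \Lambda(d):=\mathop{\arg\max}_{u\in\Lambda}\,\ip{H_ud}{d}.
\end{gather*}

\begin{proposition}\label{GM}{\rm(\cite{GM19})}
If \eqref{mscq} holds, then
\[
  \T_{\gph\N_\Gamma}(\ox,\ov)
  =\big\{(d,H_ud+\xi)\ |\ d\in\CC,\ u\in\Lambda(d),\ \xi\in\N_{\CC}(d)\big\}.
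\]
\end{proposition}
\begin{proof}
Let $(x_k,v_k)=(\ox,\ov)+t_k(d_k,w_k)\in\gph\N_\Gamma$ with $t_k\downarrow0$ and
$(d_k,w_k)\to(d,w)$. Choose $u_k$ as in \eqref{kkt}. Along a subsequence,
$u_k\to u\in\Lambda$ with $\|u\|\le R$. Since $G(x_k)/t_k\to Bd$, \eqref{kkt}
gives $Bd\in\D$ and $\ip{\ov}{d}=\ip{u}{Bd}=0$, so $d\in\CC$. Next,
\[
  \xi_k:=\frac{B^*u_k-\ov}{t_k}=w_k-\frac{\nabla G(x_k)-\nabla G(\ox)}{t_k}\,u_k
  \longrightarrow\xi:=w-H_ud.
\]
For $h\in\CC$ we have $\ip{\xi_k}{h}=\ip{u_k}{Bh}/t_k\le0$, so
$\xi\in\CC^\circ$. For any $u'\in\Lambda$, \eqref{kkt} and Taylor's formula give
\[
  0\le\frac{\ip{u_k-u'}{G(x_k)}}{t_k^2}
  \longrightarrow\ip{\xi}{d}+\frac12\ip{(H_u-H_{u'})d}{d}.
\]
As $\ip{\xi}{d}\le0$, the choice $u'=u$ shows that $\ip{\xi}{d}=0$, so
$\xi\in\N_{\CC}(d)$. The other choices of $u'$ then show that
$u\in\Lambda(d)$. This proves $\subseteq$, with the extra information
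$\|u\|\le R$.

Conversely, let $w=H_ud+\xi$ with $d\in\CC$, $u\in\Lambda(d)$ and
$\xi\in\N_{\CC}(d)$. Take $\rho$ large enough for Lemma \ref{project} and larger
than both $\|H_u\|$ and $\max_{\|u'\|\le R}\|H_{u'}\|$. As before, that lemma
with $p:=w+\rho d$ and any $t_k\downarrow0$ gives $(d',w')$ satisfying
\eqref{some}. By the first part, $w'=H_{u'}d'+\xi'$ with $u'\in\Lambda(d')$,
$\|u'\|\le R$ and $\xi'\in\N_{\CC}(d')$. Put $e:=d-d'$. Since $\N_{\CC}$ is
monotone,
\begin{align*}
  -2\rho\|e\|^2=2\ip{w-w'}{e}&\ge2\ip{H_ud-H_{u'}d'}{e}\\
  &=\ip{(H_u+H_{u'})e}{e}+\ip{(H_u-H_{u'})d}{d}+\ip{(H_{u'}-H_u)d'}{d'}.
\end{align*}
The last two terms are nonnegative because $u\in\Lambda(d)$ and
$u'\in\Lambda(d')$. As $\|H_u+H_{u'}\|<2\rho$, we get $e=0$, and so
$(d,w)=(d',w')$ is tangent.
\end{proof}

This also makes Theorem \ref{main} explicit, and gives
\cite[Corollary 3.1]{LSP} without its subregularity hypotheses.

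\begin{corollary}
In the setting of Theorem \ref{main}, let $\overline{u}\in\D^\circ$ be the
unique solution of $\nabla\Xi(\oy)\overline{u}=\ol$. Put
$Q:=\nabla^2\ip{\overline{u}}{\Xi}(\oy)$ and
$\CC_K:=\T_K(\oy)\cap\{\ol\}^\perp$. Then
\[
  D\N_\Gamma(\ox|\ov)(d)=Hd+A^*QAd+A^*\N_{\CC_K}(Ad)\qquad\forall d\in\X.
\]
\end{corollary}
\begin{proof}
Apply Proposition \ref{GM} at $(\oy,\ol)$ with the identity of $\Y$ in place of
$g$, so that \eqref{mscq} is trivial. Here $\Lambda=\{\overline{u}\}$, and
$\CC=\CC_K$ because $\T_K(\oy)=\N_K(\oy)^\circ=\{h\ |\ \Xi'(\oy)h\in\D\}$. Thus
$D\N_K(\oy|\ol)(h)=Qh+\N_{\CC_K}(h)$. Substitute this into Theorem \ref{main}.
\end{proof}

%------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{Benko}
M. Benko, \emph{On inner calmness*, generalized calculus, and derivatives of
the normal cone mapping}, arXiv:1910.13309.

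\bibitem{BM}
M. Benko and P. Mehlitz, \emph{Calmness and calculus: two basic patterns},
arXiv:2008.07114.

\bibitem{BS00}
J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization
Problems}, Springer, New York, 2000.

\bibitem{DR09}
A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and Solution
Mappings}, Springer, New York, 2009.

\bibitem{GM19}
H. Gfrerer and B. S. Mordukhovich, \emph{Second-order variational analysis of
parametric constraint and variational systems}, SIAM J. Optim. 29 (2019);
arXiv:1711.07082.

\bibitem{GY17}
H. Gfrerer and J. J. Ye, \emph{New constraint qualifications for mathematical
programs with equilibrium constraints via variational analysis}, SIAM J. Optim.
27 (2017); numbering as in arXiv:1611.07891.

\bibitem{LSP}
Y. Liu, Y. Sun and S. Pan, \emph{Computation of graphical derivatives of normal
cone maps to a class of conic constraint sets}, arXiv:1709.05592, revised
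version of May 5, 2018.

\bibitem{Minty}
G. J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math.
J. 29 (1962), 341--346.

\bibitem{MMS21}
A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, \emph{Parabolic regularity
in geometric variational analysis}, Trans. Amer. Math. Soc. 374 (2021);
arXiv:1909.00241.

\bibitem{MOR15}
B. S. Mordukhovich, J. V. Outrata and H. Ram\'irez, \emph{Graphical derivatives
and stability analysis for parameterized equilibria with conic constraints},
arXiv:1412.0550.

\bibitem{MS19}
B. S. Mordukhovich and M. E. Sarabi, \emph{Criticality of Lagrange multipliers
in variational systems}, arXiv:1808.03802.

\bibitem{RW98}
R. T. Rockafellar and R. J-B. Wets, \emph{Variational Analysis}, Springer,
Berlin, 1998.

\bibitem{Wachsmuth}
G. Wachsmuth, \emph{From resolvents to generalized equations and
quasi-variational inequalities: existence and differentiability},
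arXiv:2109.13569.

\end{thebibliography}
\end{document}
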